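\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\G{{\mathbb G}}
\def\W{{\mathbb W}}
\def\cB{{\mathcal B}}
\def\cH{{\mathcal H}}
\def\cF{{\mathcal F}}
\def\eps{\varepsilon}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A three-series theorem for the empirical process and for wavelet density estimation of linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

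\begin{abstract}
\noindent Let $X_t=\sum_{i\ge0}a_i\eps_{t-i}$ be a linear process with infinitely many nonzero coefficients, and suppose that the characteristic function of the innovations decays at some polynomial rate. With no assumption on moments, regular variation or the signs of the coefficients, we find the exact order of the mean squared Kolmogorov--Smirnov distance. We do the same for the integrated mean squared error of the linear wavelet density estimator at all sufficiently fine resolutions. Both are governed by three explicit series, and the former has order $1/n$ if and only if all three are bounded. We also show that Donsker's theorem holds whenever $\E\big(\sum_i\min(1,|a_i\eps_0|)\big)^2<\infty$. For coefficients that are eventually of one sign, this condition is necessary, even for root-$n$ consistency in probability. The main tool is an Efron--Stein inequality for the supremum norm, which we derive from an inequality of Ivanisvili, van Handel and Volberg.

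\vskip.2cm \noindent {\bf Keywords}: linear process, short memory, empirical process, wavelet method, density estimation, heavy tails
\end{abstract}

\section{Introduction}\label{introduction}
The subject of this paper is the linear process
\begin{equation}\label{lp}
X_t=\sum_{i=0}^{\infty}a_i\eps_{t-i},\qquad t\in\Z.
\end{equation}
The innovations $\eps_j$ are independent and identically distributed (i.i.d.) copies of a real random variable $\eps$, the coefficients are real, and the series converges almost surely. From $X_1,\dots,X_n$ one estimates the marginal distribution function $F$ by the empirical distribution function $F_n$, and the marginal density $f$ by a kernel or wavelet smoothing of $F_n$. We ask for which linear processes these estimators are as accurate as for independent data, and how much is lost for the others.

For innovations with finite variance, Hall and Hart (1990) gave conditions under which dependence adds a multiple of the variance of the sample mean to the integrated mean squared error (IMSE) of a kernel estimator. Wu and Mielniczuk (2002) developed the limit theory, and Ould Haye and Philippe (2010) treated cyclical long memory. Without a variance it is not clear what short memory should mean. Sang, Sang and Xu (2018) defined it through the convergence of $\sum_i\{\Var(e^{\iota\lambda a_i\eps})\}^{1/2}$. Under a condition of this kind, Beknazaryan, Sang and Adamic (2022) bounded the IMSE of the linear wavelet estimator by a classical nonparametric rate. Their simulations include a fractional process with Cauchy innovations that their theorem does not cover, and the estimator does worse there. This raises the question of where the true boundary lies.

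The situation for $F_n$ is similar. Doukhan and Surgailis (1998) and Wu (2008) proved Donsker's theorem under conditions that pair $\sum|a_i|^\gamma<\infty$ with a moment of $\eps$ and some smoothness. For stable innovations, Hsing (1999) and Pipiras and Taqqu (2003) proved central limit theorems for bounded functionals. Under long memory, reduction principles approximate $F_n-F$ by a random multiple of $f$; see Dehling and Taqqu (1989), Ho and Hsing (1996), Koul and Surgailis (2001) and Wu (2003). Surgailis (2002, 2004) discovered a further regime, in which single large innovations produce stable limits. These papers, like the recent work of Scheffel, Oesting and Stupfler (2026), give sufficient conditions or treat regularly varying models. We do not know of an earlier necessary and sufficient condition that covers general coefficients and tails.

Here we obtain such conditions. Our standing assumption is that infinitely many $a_i$ are nonzero and that the characteristic function of $\eps$ decays at some polynomial rate. We clip each term of \eqref{lp} at $\pm1$ and form three series from the clipped terms. They determine, up to constant factors and for all $n$, both $\E\sup_x|F_n(x)-F(x)|^2$ and the integrated variance of the wavelet estimator at all sufficiently fine resolutions. We also prove a uniform reduction principle with the exact order of the remainder. Finally, when the coefficients are eventually of one sign, we show that Donsker's theorem holds if and only if
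\begin{equation}\label{SM}
\E\Big(\sum_{i=0}^\infty\min(1,|a_i\eps|)\Big)^2<\infty .
\end{equation}
In words, the total effect of one innovation on all later observations, counted as at most $1$ for each of them, must have finite variance.

The main difficulty in the upper bounds is that the sharp conditions leave no spare moment for a chaining argument over the whole line. We avoid that argument by using the dimension-free form of Pisier's inequality due to Ivanisvili, van Handel and Volberg (2020). The difficulty in the necessity of \eqref{SM} is that a large variance does not rule out tightness, so anti-concentration estimates are needed.

Section \ref{mainresult} states the results. Section \ref{examples} applies them to several families, including the Cauchy process mentioned above. Section \ref{proofs} contains the proofs.

Throughout, $\iota$ is the imaginary unit, $\phi_\eps$ and $\phi$ are the characteristic functions of $\eps$ and $X_0$, $\cF_t=\sigma(\eps_j:j\le t)$, and $a_i=0$ for $i<0$. The $L^2$-Sobolev space of order $p$ on $\R$ is $H^p$. For a function $g$ from $\R$ to a normed space, $\|g\|_{(p)}$ is the largest of the supremum norms of $g,g',\dots,g^{(p)}$. Positive constants $c,c'$ may change at each occurrence. They may depend on the process and the wavelet, but not on $n$ or the resolution. We write $A\asymp B$ if $c'B\le A\le cB$.

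\section{Main results}\label{mainresult}
Let $\tau(x)=\max(-1,\min(x,1))$. By Kolmogorov's three-series theorem, $\sum_i\E\tau(a_i\eps)^2<\infty$. Hence the clipped process and its partial sums,
\[
\tilde X_t=\sum_{i=0}^\infty\big[\tau(a_i\eps_{t-i})-\E\tau(a_i\eps)\big],\qquad \tilde S_n=\sum_{t=1}^n\tilde X_t,
\]
always have finite variance. For $k\in\Z$ put
\[
r_k=\sum_{i=0}^\infty\Cov\big(\tau(a_i\eps),\tau(a_{i+|k|}\eps)\big),\qquad
q_k=\sum_{i=0}^\infty\E\big[\tau(a_i\eps)^2\,\tau(a_{i+|k|}\eps)^2\big].
\]
Thus $r_k=\Cov(\tilde X_0,\tilde X_k)$. The cost of dependence will be measured by
\[
U_n=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)r_k=\frac{\Var\tilde S_n}{n},\qquad
V_n=1+\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)(r_k^2+q_k).
\]

\begin{assumption}\label{A1}
The series \eqref{lp} converges almost surely, $a_0\neq0$, infinitely many $a_i$ are nonzero, and $|u|^\beta|\phi_\eps(u)|$ is bounded for some $\beta>0$.
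\end{assumption}

Under this assumption $f$ exists and is bounded and smooth. Processes with finitely many nonzero coefficients are $m$-dependent, so the question of memory does not arise for them. We define the empirical process and its reduced version by
\[
\G_n(x)=\sqrt n\,\big(F_n(x)-F(x)\big),\qquad \W_n(x)=\G_n(x)+f(x)\,\frac{\tilde S_n}{\sqrt n}.
\]

\begin{assumption}\label{A2}
The function $\varphi$ is a bounded, compactly supported, orthonormal scaling function of a multiresolution analysis of $L^2(\R)$.
\end{assumption}

Let $\varphi_{Jk}(x)=2^{J/2}\varphi(2^Jx-k)$, and let $\Pi_J$ be the orthogonal projection onto the closed span of $\{\varphi_{Jk}:k\in\Z\}$. The linear wavelet estimator is
\[
\hat f_{n,J}=\sum_{k\in\Z}\Big(\frac1n\sum_{t=1}^n\varphi_{Jk}(X_t)\Big)\varphi_{Jk}.
\]
The estimator of Beknazaryan, Sang and Adamic (2022) with truncation level $j_n$ corresponds to $J=j_n+1$.

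Our first two theorems give the exact order of the errors.

\begin{theorem}\label{thmKS}
Under Assumption \ref{A1}, for all $n\ge1$,
\[
\E\|\G_n\|_\infty^2\asymp U_n+V_n,\qquad \E\|\W_n\|_\infty^2\asymp V_n .
\]
\end{theorem}

\begin{theorem}\label{thmW}
Under Assumptions \ref{A1} and \ref{A2} there is $J_0$ such that, for all $J\ge J_0$ and $n\ge1$,
\[
\E\int_\R\big[\hat f_{n,J}(x)-f(x)\big]^2dx\ \asymp\ \|f-\Pi_Jf\|_2^2+\frac{2^J}{n}+\frac{U_n+V_n}{n}.
\]
\end{theorem}

Theorem \ref{thmKS} contains the following three-series criterion.

\begin{corollary}\label{three}
Under Assumption \ref{A1}, $\E\|F_n-F\|_\infty^2=O(1/n)$ if and only if the Ces\`aro sums $U_n$ of $\sum_kr_k$ are bounded and
\begin{equation}\label{two}
\sum_{k\in\Z}r_k^2<\infty,\qquad \sum_{k\in\Z}q_k=\E\Big(\sum_{i=0}^\infty\min(1,a_i^2\eps^2)\Big)^2<\infty .
\end{equation}
\end{corollary}

We turn to limit theorems. Weak convergence is understood in $\ell^\infty(\R)$.

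\begin{theorem}\label{thmR}
Let Assumption \ref{A1} hold.
\begin{itemize}
\item[(i)] If \eqref{two} holds, then $\W_n$ converges weakly to a centered Gaussian process with paths in $C_0(\R)$.
\item[(ii)] Suppose that $\E\max(\eps,0)^2$ and $\E\min(\eps,0)^2$ are both finite or both infinite. If $\|\W_n\|_\infty$ or $\|\G_n\|_\infty$ is bounded in probability, then \eqref{two} holds.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thmD}
Let Assumption \ref{A1} hold. If \eqref{SM} holds, then $\G_n$ converges weakly to a centered Gaussian process with paths in $C_0(\R)$. Conversely, suppose that $a_i\geq0$ for all large $i$, or that $a_i\le 0$ for all large $i$. If $\|\G_n\|_\infty$ is bounded in probability, then \eqref{SM} holds.
\end{theorem}

\begin{remark}\normalfont
The three series describe three mechanisms. The series $\sum r_k$ measures a random shift of the whole sample, and it replaces the variance of the sample mean in the formula of Hall and Hart. The series $\sum r_k^2$ measures interactions of pairs of innovations. It is familiar from the Gaussian theory of Breuer and Major (1983) and Cs\"org\H{o} and Mielniczuk (1996). The series $\sum q_k$ measures long excursions caused by one innovation, the mechanism found by Surgailis (2002). Theorem \ref{thmKS} shows that no other mechanism affects the order of the error.
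\end{remark}

\begin{remark}\normalfont
Beknazaryan, Sang and Adamic (2022) work under $\sum|a_i|^\gamma<\infty$ and $1-|\phi_\eps(\lambda)|^2\le c|\lambda|^{2\gamma}$, with $\gamma\le1$. By symmetrization, these conditions give $\sum_i\{\E\tau(a_i\eps)^2\}^{1/2}<\infty$. This implies \eqref{SM} by Minkowski's inequality. Example 2 below shows that \eqref{SM} is strictly weaker.
\end{remark}

\begin{remark}\normalfont
The condition on the two tails in Theorem \ref{thmR}(ii) holds for all symmetric innovations and all innovations with finite variance. We do not know whether it can be removed; no other result uses it. Our lower bounds concern $F_n$ and $\hat f_{n,J}$ and are not minimax bounds. Density estimators that exploit the linear structure can be faster; see Schick and Wefelmeyer (2007).
\end{remark}

\section{Examples}\label{examples}
Assumption \ref{A1} is in force in all the examples.

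{\it Example 1}. Let $\eps$ be symmetric $\alpha$-stable with $0<\alpha<2$, and let $|a_i|\asymp(i+1)^{-b}$ with $\alpha b>1$ and arbitrary signs. If $\alpha b>2$, then \eqref{SM} holds and $U_n+V_n$ is bounded. Let $\alpha b\le2$ and fix $\theta$ with $\max(0,\alpha-1)<\theta<\alpha/2$. Integration against the stable tail gives $\E|\tau(x\eps)\tau(y\eps)|\le cx^\theta y^{\alpha-\theta}$ for $0<y\le x$. Since $b\theta<1$, it follows that $|r_k|+q_k\le ck^{1-\alpha b}$ for $k\ge1$. Also $q_k\ge\sum_i\P(|\eps|>c(i+k)^b)\ge c'k^{1-\alpha b}$. Hence
\[
U_n+V_n\asymp n^{2-\alpha b}\quad(\alpha b<2),\qquad U_n+V_n\asymp\log(n+1)\quad(\alpha b=2).
\]
Beknazaryan, Sang and Adamic (2022) simulated Cauchy innovations with $a_i=\Gamma(i+d)/(\Gamma(d)\Gamma(i+1))$, so that $\alpha=1$ and $b=1-d$. For $d=-1.5$, dependence costs $O(1/n)$. For $d=-0.5$, where they observed a worse fit, it costs exactly the order $n^{-1/2}$. No choice of wavelet or of a resolution $J\ge J_0$ removes this term.

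{\it Example 2}. With the same innovations, let $a_i=(i+2)^{-2/\alpha}\{\log(i+2)\}^{-b}$. For large $x$ we have $\sum_i\tau(a_ix)\asymp x^{\alpha/2}(\log x)^{-\alpha b/2}$. So Donsker's theorem holds if and only if $b>1/\alpha$. The usual condition $\sum|a_i|^{\alpha/2}<\infty$ requires $b>2/\alpha$.

{\it Example 3}. For the autoregression with $a_i=\theta^i$, $0<\theta<1$, we have $\sum_i|\tau(a_ix)|\asymp\log(1+|x|)$. The process exists if and only if $\E\log(1+|\eps|)<\infty$. It satisfies Donsker's theorem if and only if $\E\log^2(1+|\eps|)<\infty$.

{\it Example 4}. Let $a_i=(-1)^i(i+1)^{-b}$ with $1/2<b<1$. Let $\eps$ be symmetric with $\P(|\eps|>x)\asymp x^{-\alpha}$ for large $x$, where $\alpha>2$. Then $(-1)^kr_k$ is nonincreasing in $k\geq0$ and has order $k^{1-2b}$, so $U_n$ is bounded. Moreover $\sum_i\tau(a_ix)^2\asymp|x|^{1/b}$ for large $|x|$. Therefore $\E\|F_n-F\|_\infty^2=O(1/n)$ if and only if $b>\max(3/4,2/\alpha)$. The coefficients are not summable here, and either series in \eqref{two} can be the one that diverges.

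\section{Proofs}\label{proofs}
Subsection \ref{sES} proves the Efron--Stein inequality for the supremum norm. Subsection \ref{sSmooth} uses it to treat smooth functionals, and Subsection \ref{sLocal} controls the error made by smoothing. Subsections \ref{sLow} and \ref{sProb} give the lower bounds in mean square and in probability. The theorems are deduced in Subsection \ref{sEnd}.

We write
\[
\tau_{t,j}=\tau(a_{t-j}\eps_j),\qquad\bar\tau_{t,j}=\tau_{t,j}-\E\tau_{t,j},\qquad\sigma_i^2=\E\tau(a_i\eps)^2,\qquad\sigma^2=\sum_i\sigma_i^2,
\]
and
\[
w_{t,j}=|\tau_{t,j}|+\sigma_{t-j},\qquad e_k^2=\sum_j\E w_{0,j}^2w_{k,j}^2\le4q_k+12\sum_i\sigma_i^2\sigma_{i+|k|}^2 .
\]
Sums over $t$ and $s$ run from $1$ to $n$ unless stated otherwise. Thus
\begin{equation}\label{esum}
\sum_{t,s}e_{t-s}^2\le4\sum_{t,s}q_{t-s}+12\sigma^4n,\qquad\sum_{t,s}(r_{t-s}^2+e_{t-s}^2)\le cnV_n .
\end{equation}
A superscript $(j)$ on a linear form means that the term containing $\eps_j$ is deleted. We put $\Delta_j=I-\E_j$, where $\E_j$ integrates over $\eps_j$ alone. We often use the elementary bounds
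\begin{equation}\label{taylor}
\|g(y+z)-g(y)\|\le2\|g\|_{(1)}|\tau(z)|,\qquad\|g(y+z)-g(y)-\tau(z)g'(y)\|\le3\|g\|_{(2)}\tau(z)^2 .
\end{equation}

\subsection{An Efron--Stein inequality for the supremum norm}\label{sES}
Let $\cB$ consist of the functions $h=h_1+h_2$, where $h_1(x)=\int_{-\infty}^xh_1'$ with $h_1'\in L^1(\R)$, and $h_2\in H^1$. Let $\|h\|_\cB$ be the infimum of $\|h_1'\|_1+\|h_2\|_{H^1}$ over such decompositions. Then $\cB$ is a separable Banach space and $\|h\|_\infty\le\|h\|_\cB$.

We use the following case of the main inequality of Ivanisvili, van Handel and Volberg (2020).

\begin{theorem}[Ivanisvili, van Handel and Volberg]\label{IVV}
Let $v$ map $\{-1,1\}^N$ into a normed space, and let $\omega$ be uniform on $\{-1,1\}^N$. Put $D_jv(\omega)=\frac12[v(\omega)-v(\omega^j)]$, where $\omega^j$ is $\omega$ with the $j$th sign reversed. Then
\[
\E\|v(\omega)-\E v(\omega)\|^2\le\frac{\pi^2}4\sup\E\Big\|\sum_{j=1}^N\delta_jD_jv(\omega)\Big\|^2 .
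\]
The supremum is over i.i.d.\ sequences $(\delta_j)$ with mean $0$ and variance $1$ that are independent of $\omega$.
\end{theorem}

\begin{lemma}\label{ES}
Let $\xi$ and $\xi_j$, $j\in\Z$, be square integrable $\cB$-valued functions of the innovations, where $\xi_j$ does not depend on $\eps_j$. Then
\[
\E\|\xi-\E\xi\|_\infty^2\le9\pi^2\sum_j\E\|\xi-\xi_j\|_\cB^2 .
\]
\end{lemma}

\begin{proof}
We first show that, for nonrandom $h_1,\dots,h_N\in\cB$ and $\delta_j$ as above,
\begin{equation}\label{type}
\E\Big\|\sum_j\delta_jh_j\Big\|_\infty^2\le9\sum_j\|h_j\|_\cB^2 .
\end{equation}
Suppose that $h_j(x)=\int_{-\infty}^xh_j'$. Then $h_j(x)=\|h_j'\|_1\,\E[\eta_j\one\{\zeta_j\le x\}]$, where $\zeta_j$ has density proportional to $|h_j'|$ and $\eta_j$ is the sign of $h_j'(\zeta_j)$. Take the $\zeta_j$ independent of $(\delta_j)$, apply Jensen's inequality, and condition on $(\zeta_j)$. The supremum over $x$ becomes a maximum of partial sums, taken in increasing order of the $\zeta_j$. By Doob's inequality, the left side of \eqref{type} is at most $4\sum\|h_j'\|_1^2$. If instead all $h_j$ lie in $H^1$, it is at most $\sum\|h_j\|_{H^1}^2$, by orthogonality. The triangle inequality gives \eqref{type}.

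By martingale convergence and Jensen's inequality, we may assume that $\xi$ and the $\xi_j$ depend on one finite set of innovations. Take independent copies $(\eps_j^{+1})$ and $(\eps_j^{-1})$ of these, and put $v(\omega)=\xi((\eps_j^{\omega_j})_j)$. Then $v(\omega)$ and $v(-\omega)$ are independent copies of $\xi$. Applying Theorem \ref{IVV} and \eqref{type} conditionally on the two sequences, we get
\[
\E\|\xi-\E\xi\|_\infty^2\le\E\|v(\omega)-v(-\omega)\|_\infty^2\le4\E\|v(\omega)-\E_\omega v\|_\infty^2\le9\pi^2\sum_j\E\|D_jv(\omega)\|_\cB^2 .
\]
Finally, $D_jv(\omega)$ is half the difference of two random elements, each distributed as $\xi-\xi_j$.
\end{proof}

If both norms are replaced by the norm of one Hilbert space, the lemma holds with constant $1$. That is the classical Efron--Stein inequality.

\subsection{Smooth functionals}\label{sSmooth}
This subsection applies to every convergent series \eqref{lp}; Assumption \ref{A1} is not used.

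Consider two convergent linear forms $Z=\sum_jb_j\eps_j$ and $Z'=\sum_jb_j'\eps_j$. Put $\tau_j=\tau(b_j\eps_j)$, $\nu_j^2=\E\tau_j^2$ and $w_j=|\tau_j|+\nu_j$, and define the primed quantities in the same way. Assume that $\sum\nu_j^2\le\sigma^2$ and $\sum\nu_j'^2\le\sigma^2$. Let
\[
\kappa_j=\Cov(\tau_j,\tau_j'),\qquad r=\sum_j\kappa_j,\qquad e^2=\sum_j\E w_j^2w_j'^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
|\kappa_j|\le\nu_j\nu_j',\qquad\sum_j\nu_j^2\nu_j'^2\le e^2,\qquad\sum_j\E w_jw_j'(w_j+w_j')\le ce .
\end{equation}
Covariances of Hilbert-valued variables are formed with the inner product.

\begin{lemma}\label{cov}
Let $g$ and $h$ map $\R$ into a real Hilbert space. The following hold with $c$ depending only on $\sigma$.
\begin{itemize}
\item[(a)] $|\Cov(g(Z),h(Z'))|\le c\|g\|_{(2)}\|h\|_{(2)}(|r|+e)$.
\item[(b)] If $\E g(Z)=\E h(Z')=0$, then
\[
\Big|\sum_j\kappa_j\,\E\big\langle g(Z^{(j)}),h(Z'^{(j)})\big\rangle\Big|\le c\|g\|_{(3)}\|h\|_{(3)}(r^2+e^2).
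\]
\end{itemize}
\end{lemma}

\begin{proof}
We normalize the norms of $g$ and $h$ to be $1$.

(a) Let $\xi=\sum_S\xi_S$ be the Hoeffding decomposition of a function of the innovations, indexed by finite sets $S\subset\Z$. For $0\le\theta\le1$ put $P_\theta\xi=\sum\theta^{|S|}\xi_S$ and $P_\theta^j\xi=\sum\theta^{|S\setminus\{j\}|}\xi_S$. These are Markov operators: $P_\theta$ resamples each innovation with probability $1-\theta$, and $P_\theta^j$ does the same but leaves $\eps_j$ fixed. Since $\int_0^1|S|\theta^{|S|-1}d\theta=1$ for $S\neq\emptyset$, we have the standard identity (compare Chatterjee (2008))
\[
\Cov(g(Z),h(Z'))=\int_0^1\sum_j\E\big\langle\Delta_jg(Z),P_\theta^j\Delta_jh(Z')\big\rangle\,d\theta .
\]
By \eqref{taylor}, $\Delta_jg(Z)=(\tau_j-\E\tau_j)g'(Z^{(j)})+O(w_j^2)$, and similarly for $h$. The bound on the error depends on $\eps_j$ only, so $P^j_\theta$ preserves it. The $j$th term therefore equals
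\[
\kappa_j\,\E\big\langle g'(Z^{(j)}),P_\theta h'(Z'^{(j)})\big\rangle+O\big(\E w_jw_j'(w_j+w_j')\big).
\]
The operator $P_\theta$ is a contraction in $L^2$. Hence replacing $Z^{(j)},Z'^{(j)}$ by $Z,Z'$ costs $O(\nu_j\nu_j'(\nu_j+\nu_j'))$, which is absorbed in the error. After this replacement the expectation is bounded and does not depend on $j$. Summing over $j$ and using \eqref{CS} proves (a).

(b) Let $C=\Cov(g(Z),h(Z'))$, $g_j=\E g(\cdot+b_j\eps)$ and $h_j=\E h(\cdot+b'_j\eps)$. Then
\[
C=\Cov\big(g_j(Z^{(j)}),h_j(Z'^{(j)})\big)+\E\langle\Delta_jg(Z),\Delta_jh(Z')\rangle,
\]
and the last term is $O(\nu_j\nu_j')$. We have $\|g_j-g\|_{(2)}\le2\nu_j$ and $\|h_j-h\|_{(2)}\le2\nu_j'$. We use (a) for the pair $Z^{(j)},Z'^{(j)}$ to replace $g_j,h_j$ by $g,h$, noting that $|r-\kappa_j|\le|r|+e$. Since also $\E g(Z^{(j)})=O(\nu_j)$ and $\E h(Z'^{(j)})=O(\nu_j')$, we obtain
\[
\E\big\langle g(Z^{(j)}),h(Z'^{(j)})\big\rangle=C+O\big(\nu_j\nu_j'+(\nu_j+\nu_j')(|r|+e)\big).
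\]
Multiply by $\kappa_j$ and sum. By \eqref{CS} the result is $rC+O(e^2+e(|r|+e))$, and (a) bounds $C$.
\end{proof}

We apply the lemma to maps $\Gamma$ of two kinds.
\begin{itemize}
\item[(A)] $\Gamma(y)=G(\cdot-y)$, where $G$ is a distribution function with a smooth, compactly supported density. Here $\cB$ is as above, $\cH=H^1$, and $\|\cdot\|_*$ is the supremum norm.
\item[(B)] $\Gamma$ takes values in a separable Hilbert space $\cH$ and $\|\Gamma\|_{(4)}<\infty$. Here $\cB$ stands for $\cH$, and $\|\cdot\|_*$ is the norm of $\cH$.
\end{itemize}
Let $C_\Gamma$ be the sum of $\|\Gamma\|_{(2)}$ computed in $\cB$ and $\|\Gamma'\|_{(3)}$ computed in $\cH$. It is finite in both cases. Define
\[
R_n(\Gamma)=\sum_t\big[\Gamma(X_t)-\E\Gamma(X_0)-\tilde X_t\,\E\Gamma'(X_0)\big].
\]
A superscript $[p]$ denotes the same object for the truncated coefficients $a_i\one\{i<p\}$.

\begin{lemma}\label{smooth}
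In both cases, $\E\|R_n(\Gamma)\|_*^2\le cC_\Gamma^2\,nV_n$. If \eqref{two} holds, then also
\[
\lim_{p\to\infty}\sup_n\frac1n\E\|R_n(\Gamma)-R_n^{[p]}(\Gamma)\|_*^2=0 .
\]
\end{lemma}

\begin{proof}
Put $g=\Gamma'-\E\Gamma'(X_0)$ and
\[
v_{t,j}=\bar\tau_{t,j}\,g(X_t^{(j)}),\qquad\rho_{t,j}=\Gamma(X_t)-\Gamma(X_t^{(j)})-\tau_{t,j}\Gamma'(X_t^{(j)}).
\]
Then $R_n(\Gamma)-\sum_t(v_{t,j}+\rho_{t,j})$ does not depend on $\eps_j$. Lemma \ref{ES}, or its classical version in case (B), gives
\begin{equation}\label{split}
\E\|R_n(\Gamma)\|_*^2\le c\sum_j\E\Big\|\sum_tv_{t,j}\Big\|_\cH^2+c\sum_j\E\Big(\sum_t\|\rho_{t,j}\|_\cB\Big)^2 .
\end{equation}
By \eqref{taylor}, $\|\rho_{t,j}\|_\cB\le3C_\Gamma\tau_{t,j}^2$, so the second sum is at most $9C_\Gamma^2\sum_{t,s}q_{t-s}$. By independence, the first sum equals
\[
\sum_{t,s}\sum_j\Cov(\tau_{t,j},\tau_{s,j})\,\E\big\langle g(X_t^{(j)}),g(X_s^{(j)})\big\rangle .
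\]
Lemma \ref{cov}(b) and \eqref{esum} now prove the first assertion.

For the second assertion we use \eqref{split} with the differences $v-v^{[p]}$ and $\rho-\rho^{[p]}$. By stationarity, the second sum is at most
\[
n\,\E\Big(\sum_{i\ge0}\|\rho_{i,0}-\rho_{i,0}^{[p]}\|_\cB\Big)^2 .
\]
The $i$th term tends to $0$ almost surely as $p\to\infty$, and it is at most $c\tau_{i,0}^2$. So the expectation tends to $0$, by \eqref{two} and dominated convergence.

The first sum is at most $n\sum_{k\in\Z}|C_k^{[p]}|$, where
\[
C_k^{[p]}=\sum_j\E\big\langle v_{0,j}-v_{0,j}^{[p]},\,v_{k,j}-v_{k,j}^{[p]}\big\rangle .
\]
We have $|C_k^{[p]}|\le C_0^{[p]}\le c\sum_{i\ge p}\sigma_i^2+c\,\E\tau(X_0-X_0^{[p]})^2\to0$. It remains to show that the tails of the series over $k$ are small uniformly in $p$. By Lemma \ref{cov}(b), $|C_k^{[p]}|$ is at most a constant times the sum of $e_k^2$ and the squares of the four covariances between $\tilde X_0$ or $\tilde X_0^{[p]}$ and $\tilde X_k$ or $\tilde X_k^{[p]}$. The series $\sum e_k^2$ converges by \eqref{two}. Consider the $L^2(\P)$-valued function
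\begin{equation}\label{Theta}
\Theta(z)=\sum_{i\ge0}\bar\tau_{i,0}\,z^i,\qquad|z|=1 .
\end{equation}
The Fourier coefficients of $\|\Theta(z)\|^2$ are the $r_k$, so $\|\Theta\|\in L^4$ by \eqref{two}. By the theorem of M. Riesz, which also holds for Hilbert-valued functions, the partial sums $\Theta^{[p]}$ converge to $\Theta$ in $L^4$. The four covariance sequences are the Fourier coefficients of the inner products of $\Theta$ or $\Theta^{[p]}$ with $\Theta$ or $\Theta^{[p]}$. Hence they converge in $\ell^2$ as $p\to\infty$, which gives the required uniformity.
\end{proof}

\subsection{Local oscillations}\label{sLocal}
From now on Assumption \ref{A1} holds. Note that the law of $\eps$ has no atoms. Choose $m$ such that $\prod_{i<m}|\phi_\eps(a_iu)|\le c|u|^{-6}$. Then $\sum_{i<m}a_i\eps_{-i}$ has a bounded density $f_0\in H^5$. With $Y_t=\sum_{i\ge m}a_i\eps_{t-i}$, the conditional density of $X_t$ given $\cF_{t-m}$ is $f_0(\cdot-Y_t)$.

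As in Wu and Mielniczuk (2002), we separate a martingale part from a smooth part. For $I=(x,y]$ let
\[
p_t(I)=\int_If_0(z-Y_t)\,dz,\qquad M(I)=\sum_t\big[\one\{X_t\in I\}-p_t(I)\big],\qquad Q=\sum_t\big[f_0(\cdot-Y_t)-f\big].
\]
The increments of our two processes over $I$ are given by
\begin{equation}\label{dec}
\sqrt n\,\G_n(I)=M(I)+\int_IQ,\qquad\sqrt n\,\W_n(I)=M(I)+\int_I(Q+f'\tilde S_n).
\end{equation}
Passing from $X$ to $Y$ does not increase $q_k$. It changes $r_k$ by at most $\sum_{i<m}\sigma_i\sigma_{i+|k|}$, which is square summable in $k$. It changes $\tilde S_n$ by a variable with variance $O(n)$. So Lemma \ref{smooth}, applied to $Y$ and $\Gamma(y)=f_0(\cdot-y)\in L^2(\R)$, gives
\begin{equation}\label{Q}
\E\|Q+f'\tilde S_n\|_2^2\le cnV_n,\qquad\E\|Q\|_2^2\le cn(U_n+V_n).
\end{equation}
Write $\osc(h,\delta)=\sup_{|x-y|\le\delta}|h(x)-h(y)|$.

\begin{lemma}\label{local}
For integers $0\le l\le\log_2n$, we have $\E\osc(\W_n,2^{-l})^2\le c2^{-l/2}V_n$.
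\end{lemma}

\begin{proof}
Splitting $t$ into residue classes modulo $m$ writes $M(I)$ as a sum of $m$ martingales. We have $p_t(I)\le c|I|$. The Burkholder--Rosenthal inequality bounds the fourth moment of a martingale by a constant times the second moment of its predictable variation plus the sum of the fourth moments of its increments. It gives
\[
\E M(I)^4\le c(n^2|I|+n)\P(X_0\in I).
\]
Let $L=\lceil\log_2n\rceil$, and let $M_k$ be the supremum of $|M(I)|$ over the dyadic intervals of length $2^{-k}$. Summing over these intervals, we get $\E M_k^4\le cn^22^{-k}$ for $0\le k\le L$.

An interval of length at most $2^{-l}$ is a disjoint union of at most two dyadic intervals of each length $2^{-k}$, $l\le k\le L$, and at most two further intervals. Each further interval $I'$ lies in a dyadic interval $I$ of length $2^{-L}$, so $|M(I')|\le|M(I)|+\sum_tp_t(I)\le M_L+c$. Hence $\E\sup_{|I|\le2^{-l}}M(I)^2\le cn2^{-l/2}$. The integral in \eqref{dec} is handled by the Cauchy--Schwarz inequality and \eqref{Q}.
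\end{proof}

\subsection{Lower bounds in mean square}\label{sLow}
For a bounded function $h$ let $T_n(h)=\sum_t[h(X_t)-\E h(X_0)]$. A single test function detects both series in \eqref{two}. From now on, $g$ is the convolution of $f$ with the standard normal density. The function $g$ and all its derivatives are bounded and integrable, and
\[
\bar g(y):=\E g(X_0+y)=\frac1{2\pi}\int_\R e^{-u^2/2}|\phi(u)|^2\cos(uy)\,du .
\]
This function has a strict maximum at $0$ and vanishes at infinity. Consequently
\begin{equation}\label{gbar}
\bar g'(0)=0,\qquad\bar g''(0)<0,\qquad\eta(y):=\bar g(0)-\bar g(y)\asymp\tau(y)^2 .
\end{equation}
Integration by parts and $\int fg'=\bar g'(0)=0$ give
\begin{equation}\label{parts}
|T_n(g)|\le c\sqrt n\min\big(\|\G_n\|_\infty,\|\W_n\|_\infty\big),\qquad|T_n(g')|\le c\sqrt n\,\|\G_n\|_\infty .
\end{equation}

We need the first two Hoeffding components of $g(X_t)$. The function $\E g(X_t^{(j)}+\cdot)$ differs from $\bar g$ by $O(\sigma_{t-j})$ in the norm $\|\cdot\|_{(1)}$. Hence
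\begin{equation}\label{first}
\E[g(X_t)\mid\eps_j]=\text{const}-\eta(a_{t-j}\eps_j)+O(\sigma_{t-j}|\tau_{t,j}|).
\end{equation}
For $j\ne l$ let $h=\E g(X_t^{(j)(l)}+\cdot)$. The mixed difference $h(y+z)-h(y)-h(z)+h(0)$ is always $O(|\tau(y)\tau(z)|)$. For $|y|,|z|\le1$ it equals $yz[h''(0)+O(|y|+|z|)]$. Moreover $h''(0)=\bar g''(0)+O(\sigma_{t-j}+\sigma_{t-l})$. Therefore, up to a function of $\eps_j$ alone and a function of $\eps_l$ alone,
\begin{equation}\label{second}
\E[g(X_t)\mid\eps_j,\eps_l]=\bar g''(0)\bar\tau_{t,j}\bar\tau_{t,l}+K_{t,j,l},\qquad|K_{t,j,l}|\le cw_{t,j}w_{t,l}(w_{t,j}+w_{t,l}).
\end{equation}
By independence and \eqref{CS},
\begin{equation}\label{K}
\sum_{j\ne l}\E|K_{t,j,l}K_{s,j,l}|\le ce_{t-s}^2\sum_l\E w_{t,l}w_{s,l}+c\sum_j\E w_{t,j}^2w_{s,j}\sum_l\E w_{t,l}w_{s,l}^2\le ce_{t-s}^2 .
\end{equation}

\begin{lemma}\label{low}
We have
\[
\E T_n(g)^2\ge c'nV_n-cn,\qquad\E T_n(g)^2+\E T_n(g')^2\ge c'n(U_n+V_n)-cn .
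\]
\end{lemma}

\begin{proof}
The variance of $T_n(g)$ is at least that of its Hoeffding component of any one order. Consider the first order. For a fixed lag $i=t-j$, the centered errors in \eqref{first} are independent, and their sum over $t$ has $L^2$ norm at most $c\sqrt n\sigma_i^2$. The total error thus has norm $O(\sqrt n)$. By \eqref{gbar},
\[
\sum_j\Var\Big(\sum_t\eta(a_{t-j}\eps_j)\Big)\ge c'\sum_{t,s}q_{t-s}-c\sum_j\Big(\sum_t\sigma_{t-j}^2\Big)^2 .
\]
The last sum is at most $n\sigma^4$. Hence
\begin{equation}\label{low1}
\E T_n(g)^2\ge c'\sum_{t,s}q_{t-s}-cn .
\end{equation}
By \eqref{second} and \eqref{K}, the component of order two is $\bar g''(0)\sum_t\sum_{j<l}\bar\tau_{t,j}\bar\tau_{t,l}$, up to an error with variance at most $c\sum_{t,s}e_{t-s}^2$. The multiple sum has variance
\[
\frac12\sum_{t,s}\Big(r_{t-s}^2-\sum_j\Cov(\tau_{t,j},\tau_{s,j})^2\Big)\ge\frac12\sum_{t,s}(r_{t-s}^2-e_{t-s}^2).
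\]
So $\E T_n(g)^2\ge c'\sum_{t,s}r_{t-s}^2-c\sum_{t,s}q_{t-s}-cn$, by \eqref{esum}. Adding a large multiple of \eqref{low1} proves the first assertion.

Lemma \ref{smooth} with $\Gamma=g'$ gives $\E[T_n(g')-\bar g''(0)\tilde S_n]^2\le cnV_n$. Thus $\E T_n(g')^2\ge c'nU_n-cnV_n$, and the second assertion follows from the first.
\end{proof}

\subsection{Lower bounds in probability}\label{sProb}
Since $\sigma<\infty$ and $\eps$ is not degenerate, $\sum a_i^2<\infty$. Put $A_k=\sum_ia_ia_{i+|k|}$.

\begin{lemma}\label{L4}
If $T_n(g)/\sqrt n$ is bounded in probability, then $\sum_kA_k^2<\infty$.
\end{lemma}

\begin{proof}
Suppose not. Then $B_n:=\sum_{t,s}A_{t-s}^2$ satisfies $B_n/n\to\infty$.

Take independent copies $\eps',\eps''$ of $\eps$. If $|\eps'-\eps''|\le2$, put $\zeta=(\eps'+\eps'')/2$ and $\delta=(\eps'-\eps'')/2$. Otherwise put $\zeta=\eps'$ and $\delta=0$. With an independent random sign $\omega$, the variable $\zeta+\delta\omega$ has the law of $\eps$. Also $|\delta|\le1$ and $\E\delta^2>0$. We may therefore assume that $\eps_j=\zeta_j+\delta_j\omega_j$ with i.i.d.\ triples. Define
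\[
\xi=T_n(g)-\frac{\bar g''(0)}2\sum_t\Big(\sum_ja_{t-j}\delta_j\omega_j\Big)^2 .
\]
Conditionally on $(\zeta_j,\delta_j)_j$, expand $\xi$ in Walsh functions of $(\omega_j)$, and let $\xi_{\ge2}$ be the part of degree at least two. Let $\partial_j$ denote half the difference of the values at $\omega_j=1$ and $\omega_j=-1$. For $j\ne l$, Taylor's formula gives
\[
\partial_j\partial_l\xi=\delta_j\delta_l\sum_ta_{t-j}a_{t-l}\big[g''(X_t)-\bar g''(0)+O(|a_{t-j}|+|a_{t-l}|)\big].
\]
We have $\sum_{j,l}(\sum_ta_{t-j}^2|a_{t-l}|)^2\le nA_0^3$, and $\Cov(g''(X_0),g''(X_k))\to0$ as $k\to\infty$. Hence
\begin{equation}\label{xi2}
\E\xi_{\ge2}^2\le\sum_{j<l}\E(\partial_j\partial_l\xi)^2\le c\sum_{t,s}A_{t-s}^2\big|\Cov(g''(X_t),g''(X_s))\big|+cn=o(B_n).
\end{equation}

The variable $P=T_n(g)-\xi_{\ge2}$ is a polynomial of degree at most two in the signs. Its coefficient at $\omega_j\omega_l$ is $\bar g''(0)b_{jl}\delta_j\delta_l$, where $b_{jl}=\sum_ta_{t-j}a_{t-l}$. Note that $\sum_{j,l}b_{jl}^2=B_n$ and $\sum_jb_{jj}^2\le nA_0^2$. So the variable $\sum_{j<l}b_{jl}^2\delta_j^2\delta_l^2$ is at most $B_n$, and its mean is at least $c'B_n$ for large $n$. It follows that $\E_\omega P^2\ge c'B_n$ with probability at least $c'$.

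Bonami's inequality gives $\E_\omega P^4\le81(\E_\omega P^2)^2$. By the Paley--Zygmund inequality, $\P(P^2\ge c'B_n)\ge c'$ for large $n$. In view of \eqref{xi2}, this contradicts the hypothesis.
\end{proof}

The next lemma is a discrete integration by parts in the manner of Stein's method. Call a sequence $H_j=H(\eps_j,\dots,\eps_{j-p})$ \emph{admissible} if $H$ is bounded, vanishes when its first argument is outside a bounded set, and satisfies $\E_jH_j=0$. Given a function $G$ and a point $x_0\in\R$, put
\[
d_{t,j}=G(X_t)-G\big(X_t-a_{t-j}(\eps_j-x_0)\big),\qquad\Lambda_n=\frac1n\sum_{1\le j\le t\le n}H_jd_{t,j}.
\]

\begin{lemma}\label{stein}
Suppose that $\|G\|_{(2)}<\infty$, that $\sum A_k^2<\infty$, and that $T_n(G)/\sqrt n$ is bounded in probability. Then there is a constant $C$ with the following property. If $(H_j)$ is admissible and $\Lambda_n\ge\Lambda_n'$, where $\Lambda_n'$ converges in $L^1$ to a constant $\lambda$, then $\lambda\le C(\E H_0^2)^{1/2}$.
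\end{lemma}

\begin{proof}
Let $\chi=\arctan$, $Z_n=T_n(G)/\sqrt n$ and $d_j=\sum_td_{t,j}$. The variable $Z_n-d_j/\sqrt n$ does not depend on $\eps_j$, so $\E H_j\chi(Z_n-d_j/\sqrt n)=0$. Taylor's formula gives
\[
\E\Big[\chi(Z_n)\frac1{\sqrt n}\sum_{j=1}^nH_j\Big]=\E[\chi'(Z_n)\Lambda_n]+O\Big(n^{-3/2}\sum_{j=1}^n\E|H_j|d_j^2\Big).
\]
The $H_j$ are orthogonal, so the left side is at most $\frac\pi2(\E H_0^2)^{1/2}$.

Where $H_j\ne0$, the innovation $\eps_j$ is bounded, and so $|d_j|\le c|\sum_ta_{t-j}G'(X_t)|+c$, with $c$ depending on $H$. Furthermore
\[
\sum_{j\in\Z}\Big(\sum_ta_{t-j}G'(X_t)\Big)^2=\sum_{t,s}A_{t-s}G'(X_t)G'(X_s)\le cn\sum_{|k|<n}|A_k|=o(n^{3/2}),
\]
because $(A_k)\in\ell^2$. Hence the error term tends to $0$. Since $0<\chi'\le1$, we have $\E[\chi'(Z_n)\Lambda_n]\ge\lambda\E\chi'(Z_n)+o(1)$. By tightness, $\inf_n\E\chi'(Z_n)>0$, and this infimum does not depend on $H$.
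\end{proof}

\subsection{Proofs of the theorems}\label{sEnd}
We write $D_n=U_n+V_n$. Let $\kappa$ be a smooth probability density supported in $[-2^{-l},2^{-l}]$. Let $\Gamma_l$ be the map of kind (A) built from its distribution function. Then $\E\Gamma_l'(X_0)=-\kappa*f$, so $\kappa*\W_n=R_n(\Gamma_l)/\sqrt n$. By Lemma \ref{local}, for $n\ge2^l$,
\begin{equation}\label{approx}
\E\big\|\W_n-R_n(\Gamma_l)/\sqrt n\big\|_\infty^2\le c2^{-l/2}V_n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmKS}]
Lemma \ref{smooth} and \eqref{approx} with $l=0$ give $\E\|\W_n\|_\infty^2\le cV_n$. Since $f$ is bounded, it follows that $\E\|\G_n\|_\infty^2\le cD_n$. Lemma \ref{low} and \eqref{parts} give
\[
\E\|\W_n\|_\infty^2\ge c'V_n-c,\qquad\E\|\G_n\|_\infty^2\ge c'D_n-c .
\]
It remains to bound the first expectation away from zero for those $n$ with $V_n\le2c/c'$, and the second for those $n$ with $D_n\le2c/c'$.

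Fix a bounded interval that contains $X_0$ with probability at least $1/2$, and divide it into intervals $I$ of length $\delta$. Summands of $M(I)$ at distance $m$ or more are orthogonal. In the remaining products we drop the nonnegative terms, except for $\one\{X_t\in I\}^2$, and use $p_t(I)\le c\delta$. This gives $\E M(I)^2\ge n(1-c\delta)\P(X_0\in I)$. By \eqref{dec} and \eqref{Q}, for small $\delta$,
\[
\frac c\delta\,\E\|\W_n\|_\infty^2\ge\sum_I\E\W_n(I)^2\ge\frac{1-c\delta}4-c\delta V_n .
\]
The same holds for $\G_n$, with $D_n$ in place of $V_n$. A small fixed $\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmW}]
The IMSE equals $\|f-\Pi_Jf\|_2^2+v_J/n$, where $v_J=n\E\|\hat f_{n,J}-\Pi_Jf\|_2^2$. We show that $v_J\asymp2^J+D_n$. With the kernel $\Pi_J(x,y)=\sum_k\varphi_{Jk}(x)\varphi_{Jk}(y)$ we have
\[
n(\hat f_{n,J}-\Pi_Jf)=\sum_t\xi_t+\Pi_JQ,\qquad\xi_t=\Pi_J(X_t,\cdot)-\Pi_J[f_0(\cdot-Y_t)].
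\]
Here $\E\langle\xi_t,\xi_s\rangle=0$ for $|t-s|\ge m$, and $\langle\xi_t,\xi_s\rangle=\Pi_J(X_t,X_s)+O(2^{J/2})$ for all $t,s$.

The function $\sum_k\varphi(x-k)^2$ is bounded and periodic with mean $1$. So $2^{-J}\E\Pi_J(X_0,X_0)\to1$ as $J\to\infty$. For $t\ne s$ we have $\P(X_t=X_s)=0$, and $|\Pi_J(x,y)|\le c2^J\one\{|x-y|\le c2^{-J}\}$. So $2^{-J}\E\Pi_J(X_t,X_s)\to0$. Hence $\E\|\sum_t\xi_t\|_2^2=n2^J(1+o(1))$ as $J\to\infty$, uniformly in $n$. With \eqref{Q} we obtain, for large $J$,
\begin{equation}\label{v1}
2^{J-2}-cD_n\le v_J\le c(2^J+D_n).
\end{equation}

For $h=g$ and $h=g'$, the difference $T_n(h)-\int hQ$ is a sum of $m$ martingales with bounded increments, so its variance is $O(n)$. Lemma \ref{low} therefore gives $\E\|Q\|_2^2\ge c'nD_n-cn$.

Now let $\Gamma(y)=(I-\Pi_J)f_0(\cdot-y)$. Its norm $\|\Gamma\|_{(4)}$ tends to $0$ as $J\to\infty$. Indeed, $\Pi_J$ commutes with integer translations, so only $y\in[0,1]$ matters, and $\Pi_J\to I$ uniformly on compact subsets of $L^2(\R)$. Applying Lemma \ref{smooth} as in \eqref{Q}, we get $\E\|(I-\Pi_J)Q\|_2^2\le c\|\Gamma\|_{(4)}^2nD_n$. Hence $\E\|\Pi_{J_1}Q\|_2^2\ge c'nD_n-cn$ for some fixed $J_1$, and thus $v_{J_1}\ge c'D_n-c$.

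For $J\ge J_1$ we have $\hat f_{n,J_1}=\Pi_{J_1}\hat f_{n,J}$ almost surely, so $v_J\ge v_{J_1}\geq c'D_n-c$. Combining this with \eqref{v1} gives $v_J\ge c'(2^J+D_n)-c$. The last constant is absorbed once $J$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmR}]
(i) For fixed $l$ and $p$, the process $R_n^{[p]}(\Gamma_l)/\sqrt n$ converges weakly in $C_0(\R)$ to a centered Gaussian element. Its finite-dimensional distributions converge by the central limit theorem for $p$-dependent sequences. To see tightness, split $t$ into residue classes modulo $p$. Each class contributes a smoothed empirical process of i.i.d.\ variables, plus a tight multiple of a fixed function in $C_0(\R)$.

By \eqref{two}, $V_n$ is bounded. So \eqref{approx} and Lemma \ref{smooth} show that
\[
\limsup_{n\to\infty}\E\big\|\W_n-R_n^{[p]}(\Gamma_l)/\sqrt n\big\|_\infty^2
\]
can be made arbitrarily small, by choosing first $l$ and then $p$. Along a sequence of such choices, the Gaussian limit laws form a Cauchy sequence in the bounded Lipschitz metric. Their limit is a centered Gaussian law on $C_0(\R)$, and it is the weak limit of $\W_n$.

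(ii) By \eqref{parts}, $T_n(g)/\sqrt n$ is bounded in probability. By Lemma \ref{L4}, we may use Lemma \ref{stein} with $G=g$ and $x_0=0$. Let $(H_j)$ be admissible with $\E\eps_0H_0=0$. Then
\[
H_jd_{t,j}=g'(X_t)\,a_{t-j}\,\eps_jH_j+O(a_{t-j}^2),
\]
and the variables $\eps_jH_j$ are bounded, centered and finitely dependent. Hence $\sum_{-\infty<j\le t}H_jd_{t,j}$ converges in $L^2$, and its part with $j\le0$ tends to $0$ in $L^2$ as $t\to\infty$. By the ergodic theorem, $\Lambda_n$ converges in $L^1$ to $\sum_{i\ge0}\E H_0g(X_i)$. Applying Lemma \ref{stein} to $H$ and to $-H$, we get
\begin{equation}\label{dual}
\Big|\sum_{i\ge0}\E H_0g(X_i)\Big|\le C(\E H_0^2)^{1/2}.
\end{equation}

{\it The series $\sum q_k$.} Let $\Psi(x)=\sum_i\eta(a_ix)\asymp\sum_i\tau(a_ix)^2$. This function is nonnegative and locally bounded. For large $K$, let $\ell_K$ be the affine function $\ell$ that minimizes $\E[(\Psi-\ell)^2(\eps)\one\{|\eps|\le K\}]$, and put $h=(\Psi-\ell_K)\one_{[-K,K]}$. Then $H_j=h(\eps_j)$ is admissible and $\E\eps_0H_0=0$. By \eqref{first} and \eqref{dual},
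\[
\E h(\eps)^2=\E h(\eps)\Psi(\eps)\le(C+c\sigma^2)\{\E h(\eps)^2\}^{1/2}.
\]
So $\E h(\eps)^2$ is bounded uniformly in $K$. Restricting to a fixed interval of positive probability shows that the coefficients of $\ell_K$ are bounded. Passing to a subsequence and using Fatou's lemma, we find an affine function $\ell$ with $\E(\Psi-\ell)^2(\eps)<\infty$.

If $\E\eps^2<\infty$, this gives $\E\Psi(\eps)^2<\infty$. Otherwise both tails of $\eps$ have infinite second moment. As $\Psi\ge0$, the negative part of $\ell(\eps)$ is square integrable, so $\ell$ must be constant. Again $\E\Psi(\eps)^2<\infty$. Thus $\sum q_k<\infty$, and hence $\sum e_k^2<\infty$.

{\it The series $\sum r_k^2$.} For $k\ge1$ let $L_k=\sum_{i\ge0}\bar\tau_{i,0}\bar\tau_{i,-k}$; the series converges absolutely in $L^2$. By stationarity and \eqref{K},
\[
\sum_{k\ge1}\E\Big(\sum_{i\ge0}|K_{i,0,-k}|\Big)^2\le c\sum_{k\in\Z}e_k^2<\infty .
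\]
Take $H_0=\sum_{k=1}^ph_k(\eps_0,\eps_{-k})$, where each $h_k$ is bounded, compactly supported and centered in each variable. This choice is admissible, its terms are orthogonal, and $\E\eps_0H_0=0$. By \eqref{second} and \eqref{dual},
\[
\Big|\sum_{k=1}^p\E\big[h_k(\eps_0,\eps_{-k})L_k\big]\Big|\le c\Big(\sum_{k=1}^p\E h_k(\eps_0,\eps_{-k})^2\Big)^{1/2}.
\]
Such kernels are dense among the square integrable kernels that are centered in each variable, and $L_k$ is one of the latter. Therefore $\sum_{k\ge1}\E L_k^2<\infty$.

Recall $\Theta$ from \eqref{Theta}. The integrable function $\overline{\Theta(z)}\otimes\Theta(z)$ has norm $\|\Theta(z)\|^2$. For $k\ge1$, its Fourier coefficients of index $\pm k$ have squared norm $\E L_k^2$. By Parseval's identity, $\|\Theta\|^2\in L^2$, that is, $\sum r_k^2<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
Let $N_p=\sum_{i\ge p}|\tau(a_i\eps)|$, and suppose that \eqref{SM} holds, that is, $\E N_0^2<\infty$. Then $\sum q_k\le\E N_0^2$ and $\sum|r_k|\le2\E N_0^2$, so \eqref{two} holds. In the same way, $n^{-1}\Var(\tilde S_n-\tilde S_n^{[p]})\le2\E N_p^2$, which tends to $0$ as $p\to\infty$. The proof of Theorem \ref{thmR}(i) now applies to $\G_n$, with the approximations $[R_n^{[p]}(\Gamma_l)-f\tilde S_n^{[p]}]/\sqrt n$.

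Conversely, let $\|\G_n\|_\infty$ be bounded in probability. After changing the signs of all coefficients and innovations if necessary, $a_i\ge0$ for $i\ge i_0$. By \eqref{parts} and Lemma \ref{L4}, $\sum A_k^2<\infty$. Let $G$ be the standard normal distribution function and $x_0$ a median of $\eps$. Since $|T_n(G)|\le\sqrt n\|\G_n\|_\infty$, Lemma \ref{stein} applies.

Fix $p\ge i_0$, and take $K$ so large that $(x_0,K]$ and $[-K,x_0)$ each have probability at least $1/4$. Put
\[
u(x)=\one_{[-K,K]}(x)\sum_{i=i_0}^p|\tau(a_i(x-x_0))|,\qquad h=(u+b_+)\one_{(x_0,K]}-(u+b_-)\one_{[-K,x_0)}.
\]
We choose $b_\pm\in[0,4\E u(\eps)]$ so that $\E h(\eps)=0$. Then $H_j=h(\eps_j)$ is admissible, and $\E H_0^2\le25\,\E u(\eps)^2$.

Since $G$ is increasing, $H_jd_{t,j}\ge0$ whenever $t-j\ge i_0$. Dropping the terms with $t-j>p$ from $\Lambda_n$ therefore gives a variable $\Lambda_n'\le\Lambda_n$. By the ergodic theorem, $\Lambda_n'$ converges in $L^1$ to $\lambda=\sum_{i=0}^p\E H_0d_{i,0}$.

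We have $\E[d_{i,0}\mid\eps_0=x]=G_i(a_ix)-G_i(a_ix_0)$, where $G_i=\E G(X_i^{(0)}+\cdot)$. The variables $X_i^{(0)}$ form a tight family. So on each bounded interval the derivatives $G_i'$ have a positive lower bound that is uniform in $i$. Hence $|G_i(a_ix)-G_i(a_ix_0)|\ge c'|\tau(a_i(x-x_0))|$ for all $i$ and $x$, and
\[
\lambda\ge c'\,\E u(\eps)^2-i_0\,\E|H_0| .
\]
Lemma \ref{stein} now bounds $\E u(\eps)^2$ uniformly in $K$ and $p$. By monotone convergence, $\sum_i|\tau(a_i(\eps-x_0))|$ is square integrable. In particular it is finite almost surely, so $\sum|a_i|<\infty$. Since $|\tau(a_i\eps)|\le|\tau(a_i(\eps-x_0))|+|a_ix_0|$, condition \eqref{SM} follows.
\end{proof}

\end{document}
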